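# A Dichotomy for the Evaluation of Decision Networks by Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The random variables of a decision problem often have too many values to be tabulated, although they are easy to simulate. This paper determines when the optimal expected value can be estimated at a cost that does not depend on the number of those values. The skeleton of the network is fixed, utilities are bounded, the error $\varepsilon$ is additive, and each decision has at most $m$ alternatives.

We show that every skeleton is of one of two kinds. For the first kind, $(m/\varepsilon)^{O(1)}$ calls to a simulator suffice. For the second kind, the worst-case number of calls is exponential in the bit length of the variables, and the problem is SZK-hard when the simulator is given by circuits.

Zhang, Qi and Poole (1993) introduced smoothness as a technical condition on stepwise-decomposable networks. We define *weak smoothness*, which applies to all skeletons and can be tested in polynomial time. A weakly smooth skeleton is of the first kind, and near-optimal decisions for it can also be computed with a bounded number of calls. Weak smoothness is necessary as well in two classes: the stepwise-decomposable skeletons, and those in which a decision that observes another decision also observes that decision's parents.

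**Key words:** decision networks, influence diagrams, smoothness, sparse sampling, teams, evaluation.

## 1 Introduction

Decision networks (Zhang, Qi and Poole 1993) are influence diagrams in which decisions need not be ordered, information may be forgotten, and there may be several value nodes. Zhang *et al.* wanted to know which graphical structures make evaluation feasible. Their algorithm handles the *smooth stepwise-decomposable* networks directly. Other stepwise-decomposable networks are first made smooth by arc reversal, a step they regarded as an overhead.

That algorithm works with tables. When a random variable is a seismogram or the state of a market, there are no tables, and all one has is a program that draws the variable given its parents. For Markov decision processes this is enough: Kearns, Mansour and Ng (2002) showed how to act near-optimally with a number of draws that is independent of the number of states. We ask which decision networks escape the curse of dimensionality in this way.

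Fix a skeleton, let utilities lie in $[0,1]$, and let each decision have at most $m$ alternatives. We prove the following.

1. For every network, $(m/\varepsilon)^{O(1)}$ simulator calls estimate the optimal expected value of its *closure* to within $\varepsilon$. In the closure, a decision that observes a random node also observes the parents of that node (Theorem 2).
2. If no network over the skeleton gains from closure, this solves the estimation problem. If even one network gains, every method needs a number of calls exponential in the bit length of the variables, and access to the simulator's circuits still leaves an SZK-hard problem (Theorem 3).
3. A graphical condition, weak smoothness, guarantees that nothing is gained (Theorem 4). It is also necessary for stepwise-decomposable skeletons and for skeletons without *relays*, that is, without arcs that show a decision but not all of its parents to another decision (Theorem 5). The second class contains all no-forgetting skeletons and all skeletons with no arcs between decisions.
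4. For weakly smooth skeletons, decision makers who share their random numbers can carry out a near-optimal policy with a bounded number of calls per decision (Theorem 6).

Thus stepwise-decomposability is neither necessary nor sufficient for evaluation by sampling. In the two classes of item 3, a form of smoothness is what decides the matter. Our constants and exponents depend on the skeleton and may be very large.

The paper has three parts. Part I presents the problem, Part II proves the results, and Part III discusses related work and gives a summary.

# Part I: Decision networks and simulators

Section 2 illustrates the problem with examples. Section 3 contains the definitions.

## 2 The problem intuitively

Consider a small oil wildcatter problem with the arcs

`oil` → `test-result` → `drill` → `profit` and `oil` → `profit`.

Suppose the test result has thousands of bits. We can simulate results for wet sites and for dry sites. But no bounded number of them reveals whether the two distributions are equal or disjoint, and so whether the test is worthless or perfect. This skeleton has one decision and is stepwise-decomposable, yet it cannot be evaluated by sampling.

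Now consider three independent markets and three departments. Each department observes a different pair of markets, and the profit depends on all six variables. This skeleton is not stepwise-decomposable, yet we shall see that it can be evaluated by sampling.

The difficulty in the first example can also arise indirectly. Let a department $e$ observe a market $z$, and let a department $d$ observe only a report $x$ on $z$. Let there be value nodes $v(d,e)$ and $v'(e,z)$. Then $d$ cares about $z$ because $e$ does, and sampling fails. If the arc $z\to v'$ is deleted, sampling succeeds.

## 3 Formal definitions

A *skeleton* $G$ is an acyclic directed graph with a set $C$ of random nodes, a set $D$ of decision nodes and a nonempty set $U$ of childless value nodes. It need not be connected. The parent set of $x$ is $\pi(x)$.

A *network* $\mathcal N$ over $G$ gives a finite frame $\Omega_x$ to each $x\in C\cup D$, a conditional probability $P(x|\pi(x))$ to each $x\in C$, and a function $f_v:\Omega_{\pi(v)}\to[0,1]$ to each $v\in U$. A *policy* gives a function $\Omega_{\pi(d)}\to\Omega_d$ to each $d\in D$. The *optimal expected value* $E[\mathcal N]$ is the largest expectation of $\sum_v f_v$ under a policy. We write $\mathbb E$ for ordinary expectation, and $m\ge2$ for a bound on the sizes of the decision frames. All constants may depend on $G$.

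An algorithm knows the skeleton and the frames, and reaches the rest of $\mathcal N$ through a *simulator*. A *call* names a random or value node and any configuration $\beta$ of its parents. It returns an independent draw from $P(x|\beta)$, or the number $f_v(\beta)$. A network is *given by circuits* if these operations are presented as Boolean circuits, the draws using uniform random input bits.

A skeleton $G$ is *sample-solvable* if for all $m$ and $\varepsilon>0$ there are a number $q$ and an algorithm with the following property. For every network over $G$ with decision frames of size at most $m$, the algorithm makes at most $q$ calls and, with probability at least $2/3$, outputs $E[\mathcal N]$ to within $\varepsilon$.

A skeleton is *closed* if $\pi(x)\subseteq\pi(d)$ whenever a random node $x$ is a parent of a decision $d$. The *closure* $G^c$ is obtained by adding an arc $w\to d$, for $d\in D$, whenever $G$ has a directed path from $w$ to $d$ whose interior nodes are all random. It is closed. Adding these arcs to $\mathcal N$ gives a network $\mathcal N^c$ with the same simulator, and $E[\mathcal N]\le E[\mathcal N^c]$. We call $G$ *transparent* if equality holds for every network over $G$.

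A *relay* is an arc $e\to d$ between decisions with $\pi(e)\not\subseteq\pi(d)$.

# Part II: Evaluating decision networks by sampling

Sections 4–6 show that a skeleton is sample-solvable exactly when it is transparent. Sections 7–10 develop the graphical criterion. Section 11 deals with policies.

## 4 Teams with independent sources

A *team* $\mathcal T$ consists of $k$ independent finite random variables, called *sources*, finitely many players with finite sets of moves, and a payoff in $[0,1]$ that depends on the sources and the moves. Each player sees a prescribed subset of the sources. These subsets may overlap in any way.

A strategy maps what a player sees to a move, and $\mathrm{val}(\mathcal T)$ is the largest expected payoff. Let $L\ge1$ bound the natural logarithm of the number of joint moves.

To form the *sampled team* $\mathcal T_n$, draw $n$ independent values $z^1,\dots,z^n$ of each source $z$. Replace the source by a uniform index $i$, and use $z^i$ in the payoff.

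Single out one source $z$, and let $g$ be a tuple of strategies for the players who do not see it. Let $\Phi(g,\zeta)$ be the largest expected payoff that the other players can obtain when $z=\zeta$. They can optimize separately for each $\zeta$, so

$$\mathrm{val}(\mathcal T)=\max_g\ \mathbb E\,\Phi(g,z).\tag{1}$$

**Theorem 1** *For $k\ge1$ and $0<\varepsilon<1$ there is an integer $n_k(\varepsilon)\le c_k(L/\varepsilon^2)^{k!}$, with $c_k$ depending only on $k$, such that for every team and every $n\ge n_k(\varepsilon)$:*

1. *For each source $z$,* $\ \mathbb E\max_g\big|\frac1n\sum_i\Phi(g,z^i)-\mathbb E\,\Phi(g,z)\big|\le\varepsilon/k$.
2. $\mathbb E\,|\mathrm{val}(\mathcal T_n)-\mathrm{val}(\mathcal T)|\le\varepsilon$.

**Proof:** We use induction on $k$. Statement 2 is trivial for $k=0$, with $n_0=1$. For $k\ge 1$ put

$$\eta=\varepsilon/(3k),\qquad r=n_{k-1}(\eta),\qquad n_k(\varepsilon)=\lceil Lr^{k-1}/\eta^2\rceil .$$

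The bound on $n_k$ follows from $(k-1)(k-1)!+1\le k!$.

For fixed $g$ and $\zeta$, the number $\Phi(g,\zeta)$ is the value of a team with $k-1$ sources, in which $g$ and $\zeta$ are absorbed into the payoff. Let $R$ consist of $r$ fresh draws from each of those sources, and let $\Phi_R(g,\zeta)$ be the value of the corresponding sampled team. By induction,

$$|\Phi(g,\zeta)-\mathbb E_R\,\Phi_R(g,\zeta)|\le\eta\quad\text{for all } g,\zeta.$$

Hence the left side of statement 1 is at most

$$2\eta+\mathbb E_R\,\mathbb E\max_g\Big|\frac1n\sum_i\Phi_R(g,z^i)-\mathbb E_z\Phi_R(g,z)\Big|.\tag{2}$$

Once $R$ is fixed, $\Phi_R(g,\cdot)$ depends on $g$ only through the moves that $g$ prescribes at $r^{k-1}$ sampled configurations. So the maximum in (2) ranges over $M\le\exp(Lr^{k-1})$ functions with values in $[0,1]$. By Hoeffding's maximal inequality, its expectation is at most

$$\sqrt{\ln(2M)/(2n)}\le\sqrt{Lr^{k-1}/n}\le\eta.$$

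This proves statement 1.

By (1) and statement 1, sampling one source changes the value by at most $\varepsilon/k$ in expected absolute value. The result is again a team with $k$ independent sources and the same $L$. Sampling the sources one after another gives statement 2. □

## 5 Estimating the value of the closure

We now turn a closed network into a team. A *seed* for a random node $x$ is a random table $s_x:\Omega_{\pi(x)}\to\Omega_x$ with independent entries $s_x(\beta)\sim P(x|\beta)$. A network can be run by drawing independent seeds and setting $x=s_x(\pi(x))$.

In a *seed policy*, each decision is a function of the seeds of its random parents and the values of its decision parents.

**Lemma 1** *In a closed network, the best seed policy has expected value $E[\mathcal N]$.*

**Proof:** Since the network is closed, the data available to $d$ in a seed policy determine the values of its random parents, one after another in topological order. So every policy can be carried out as a seed policy.

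Conversely, take a seed policy. Draw spare seeds $s'_x$ independently of the network. During a run, let $s^*_x$ be the table $s'_x$ with its entry at the realized value of $\pi(x)$ overwritten by the realized value of $x$. A decision that observes $x$ also observes $\pi(x)$, so it can form $s^*_x$. Let every decision apply the seed policy to these tables.

Go through the nodes in topological order. Given all earlier values and all earlier starred tables, $s^*_x$ has the distribution of a seed, and $x=s^*_x(\pi(x))$. The run is therefore distributed as a run of the seed policy. Fixing the spare seeds at their best values gives an ordinary policy that is at least as good. □

The *team of a closed network* has the seeds as sources and the decisions as players. Player $d$ sees the seeds of its random parents. Its move is a table from the values of its decision parents to $\Omega_d$.

By acyclicity, a joint move determines a value for every decision. The payoff is the resulting total utility divided by $|U|$. Strategies are exactly seed policies, so the team has value $E[\mathcal N]/|U|$. We may take $L=(|D|+1)m^{|D|+1}$.

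**Procedure SAMPLE-EVALUATE**

- Input: a simulator for $\mathcal N$, and $\varepsilon\in(0,1)$.
- Output: an estimate of $E[\mathcal N^c]$.

1. Let $n=n_{|C|}(\varepsilon/|U|)$. Set up $n$ seeds for each random node. An entry of a seed is drawn only when it is first used, and is then stored.
2. For each choice of one seed per random node and one value per decision, run the network and record the total utility.
3. From these records, find the value of the sampled team of $\mathcal N^c$ by exhaustive search. Return $|U|$ times this value.

**Theorem 2** *For every network over a fixed skeleton, SAMPLE-EVALUATE makes $(m/\varepsilon)^{O(1)}$ calls and estimates $E[\mathcal N^c]$ with expected absolute error at most $\varepsilon$.*

**Proof:** Step 2 makes at most $(|C|+|U|)\,n^{|C|}m^{|D|}$ calls and determines every payoff of the sampled team. The error bound follows from Lemma 1 and Theorem 1. □

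## 6 The dichotomy

This section shows that no method of bounded cost can exclude the information that the closure adds.

SZK is the class of promise problems with statistical zero-knowledge proofs. It contains quadratic residuosity, for instance. We use the completeness theorem and polarization lemma of Sahai and Vadhan (2003) in the following form. For each fixed $\tau\in(0,1/3]$, it is SZK-complete to decide whether the output distributions of two given circuits have total variation distance at least $1-\tau$ or at most $\tau$.

**Theorem 3** *Let $G$ be any skeleton.*

1. *If $G$ is transparent, it is sample-solvable with $(m/\varepsilon)^{O(1)}$ calls. For fixed $m$ and $\varepsilon$, the optimal expected value of a network given by circuits can be estimated in randomized polynomial time.*
2. *If $G$ is not transparent, there are constants $m,\varepsilon,c>0$ with the following property. For infinitely many $b$, estimating $E[\mathcal N]$ to within $\varepsilon$ with probability $2/3$ requires $2^{cb}$ calls in the worst case over networks whose random variables have at most $b$ bits. For networks given by circuits, the same task is SZK-hard.*

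**Proof:** Statement 1 follows from Theorem 2 and Markov's inequality. For fixed $m$ and $\varepsilon$, the search in step 3 has a constant number of candidates.

For statement 2, take $\mathcal N_0$ over $G$ with $\gamma=E[\mathcal N_0^c]-E[\mathcal N_0]>0$. Both values are continuous in the numerical parameters, so we may assume that these are dyadic. Code the values of the variables by bit strings, and put $\varepsilon=\gamma/4$.

Given distributions $Q_0,Q_1$ on one finite set, form $\mathcal N(Q)$ by attaching a *tag* to each random node $x$. The tag consists of:

- an independent draw from $Q_a$ for each bit $a$ in the codes of the original values of $\pi(x)$;
- copies of the tags of the random parents of $x$.

The original components and the utilities ignore the tags, and the decision frames are unchanged. This is a network over $G$. One run, and also one call, uses at most a constant number $\ell$ of draws from $Q_0$ and $Q_1$.

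If $Q_0=Q_1$, the tags are independent of the original seeds and unaffected by the decisions. Fixing them at their best values shows that $E[\mathcal N(Q)]=E[\mathcal N_0]$. If the distance between $Q_0$ and $Q_1$ is at most $\tau$, couple each draw with a draw from $Q_0$. This gives

$$E[\mathcal N(Q)]\le E[\mathcal N_0]+\ell|U|\tau.\tag{3}$$

If the distance is at least $1-\tau$, some test recovers $a$ from a draw of $Q_a$ with error probability at most $\tau$, for both values of $a$. Every parent of $d$ in $G^c$ is either a parent in $G$ or is coded in a tag that $d$ observes. So the decisions can decode the tags and follow an optimal policy of $\mathcal N_0^c$. This gives

$$E[\mathcal N(Q)]\ge E[\mathcal N_0^c]-\ell|U|\tau.\tag{4}$$

Choose $\tau$ with $\ell|U|\tau\le\gamma/8$. An estimate to within $\varepsilon$ then separates (3) from (4). Circuits for $\mathcal N(Q)$ can be built in polynomial time from circuits for $Q_0$ and $Q_1$, which proves SZK-hardness.

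For the bound on calls, let $M$ be even and compare two situations. In the first, $Q_0$ and $Q_1$ are both uniform on $\{1,\dots,M\}$. In the second, they are uniform on the two halves of a uniformly random balanced partition of that set. By (3) and (4) with $\tau=0$, an estimator distinguishes the situations with advantage $1/3$.

In either situation, after $i$ distinct results the next draw is a repetition with probability at most $2i/M$. Otherwise it is uniform on the unseen elements, by symmetry. Thus $t$ adaptively chosen draws are within total variation distance $t^2/M$ of sampling without replacement. It follows that $2t^2/M\ge1/3$, so at least $\sqrt{M/6}/\ell$ calls are needed. The variables have $O(\log M)$ bits. □

## 7 Screened skeletons

It remains to recognize transparency from the graph. In this section we extend the notion of a *tail*, which Zhang *et al.* defined for one decision, to groups of decisions.

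An *ordered skeleton* is a skeleton $H$ with a strict partial order $\prec$ on its nodes, such that $x\prec y$ for every arc $x\to y$ and the value nodes are maximal. Put $A(d)=\{z: z\prec d\}$. For a network $\mathcal N$ over $H$, let $\mathcal N^\prec$ be the closed network in which each decision $d$ observes all of $A(d)$.

Two nodes are *linked* if some value node can be reached from both by directed paths of $H$. Paths of length zero are allowed. The ordered skeleton is *screened* if it satisfies the following condition.

> (S) If $d$ is a decision, $z\to y$ is an arc, $z\in A(d)$, $y\notin A(d)$, and $y$ is linked to $d$, then $z\to d$ is an arc.

Condition (S) survives the deletion of nodes and the conversion of decisions into random nodes.

For decisions $d$ and $e$, write $d\Rightarrow e$ if they are linked and $e\notin A(d)$. A *final block* of a nonempty set $B_0$ of decisions is a strongly connected component of $(B_0,\Rightarrow)$ from which no arrow leads to the rest of $B_0$. One always exists.

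**Lemma 2** *Suppose $H$ is screened and $B$ is a final block of $B_0$. Let $K=\bigcap_{d\in B}A(d)$, and let $T$ be the set of nodes outside $K$ that are linked to a member of $B$. Then*

1. *$T\cap B_0\subseteq B$.*
2. *A node of $K$ with a child in $T$ is a parent of every member of $B$.*

**Proof:** Let $y\in T$. We first find a member of $B$ that is linked to $y$ and does not come after $y$ in $\prec$. Choose $d_0\in B$ with $y\notin A(d_0)$, and a chain $d_0\Rightarrow\cdots\Rightarrow d_r$ in $B$ with $y$ linked to $d_r$. Let $i$ be the least index such that $y$ is linked to $d_i$.

Suppose $y\in A(d_i)$, so that $i>0$. A directed path from $y$ to a value node reachable from $d_i$ must leave $A(d_i)$. By (S), its last node in $A(d_i)$ is a parent of $d_i$. So $d_i$ is reachable from $y$. Then $y$ is linked to $d_{i-1}$, a contradiction. Hence $y\notin A(d_i)$.

If $y\in B_0$, then $d_i\Rightarrow y$, and so $y\in B$. This is statement 1.

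If $w\to y$ with $w\in K$, then (S) gives $w\to d_i$. Moreover, if $w\to e$ and $d\Rightarrow e$ with $d\in B$, then (S) gives $w\to d$. Every member of $B$ has a chain to $d_i$, so statement 2 follows. □

**Proposition 1** *If $H$ is screened, then $E[\mathcal N]=E[\mathcal N^\prec]$ for every network over $H$.*

**Proof:** List the nodes in a linear order extending $\prec$. We start from an optimal policy of $\mathcal N^\prec$ and treat the nodes $z$ from last to first. When $z$ is treated, the policy is optimal and uses only the arcs of a graph $H'$ made up of:

- the arcs of $H$;
- the arcs $w\to d$ with $w\in A(d)$ listed before $z$;
- arcs $z\to d$, not in $H$, for the decisions $d$ in some set $B_0$, each with $z\in A(d)$.

It suffices to show that a nonempty $B_0$ can be made smaller. Take $B$, $K$ and $T$ as in Lemma 2, so that $z\in K$. Let $S$ consist of the nodes of $K$ that are listed before $z$ or are $H$-parents of every member of $B$. Then $z\notin S$, and every member of $B$ observes $S$ in $H'$.

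Every arc of $H'$ that leaves a node listed after $z$ belongs to $H$. So the set $V$ of value nodes reachable from $B$ is the same in both graphs. Let $T'$ be the set of nodes outside $K$ from which $V$ is reachable in $H'$. A node of $T'$ listed after $z$ belongs to $T$. By Lemma 2, therefore, every arc of $H'$ from $K$ into $T'$ either starts in $S$ or goes from $z$ to a member of $B$.

Keep the decision functions outside $B$ fixed. The set $K$ is closed under taking parents and is disjoint from $B$. So the functions of $B$ affect neither the distribution of $K$ nor the utilities outside $V$.

Given the values of $K$, the expected utility in $V$ has the form $F(\beta,\sigma)$. Here $\beta$ is the value of $S$, and $\sigma$ is the tuple of functions of $B$ with their arguments in $K$ filled in. For each $\beta$ choose a $\sigma$ that maximizes $F(\beta,\sigma)$, and let $B$ use it whenever $S=\beta$. The new policy is at least as good, and no member of $B$ uses $z$. □

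## 8 Weakly smooth skeletons

Let $G$ be any skeleton. Let $\prec$ be its ancestor relation, so that $A(d)$ is the set of proper ancestors of $d$ in $G$. A *control path* of $d$ is a directed path from $d$ to a value node whose interior nodes are all random.

**Procedure NEEDS**

- Input: a skeleton $G$.
- Output: an ordered skeleton $(H,\prec)$.

1. Let $H$ be $G$ with all arcs into decisions deleted.
2. Look for a decision $d$ and a directed path $z\to y\to\cdots\to v$ in $H$, possibly with $y=v$, such that
   - $z\in A(d)$ and $y\notin A(d)$,
   - $v$ is the end of a control path of $d$, and
   - $z\to d$ is not in $H$.
3. **If** there are such, add $z\to d$ to $H$, record the path as the *witness* of this arc, and return to step 2. **Else** stop.

The procedure adds at most quadratically many arcs, each found by reachability tests. The rule is monotone, so the final graph does not depend on the choices made. Apart from its first node, the witness of $z\to d$ lies outside $A(d)\cup\{d\}$.

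**Lemma 3** *The output of NEEDS is screened.*

**Proof:** Give each initial arc weight $0$. Give each added arc weight one more than the total weight of its witness. Let $p$ be a path $z\to y\to\cdots\to v$ in $H$ with $z\in A(d)$, $y\notin A(d)$ and $v\in U$. Let $q$ be a directed path in $H$ from $d$ to $v$. We show that $z\to d$ is in $H$, by induction on the weight of $q$.

If the weight is $0$, then $q$ is a control path, and the claim holds because the procedure has stopped.

Otherwise let $c\to e$ be the last arc along $q$ that enters a decision. The rest of $q$ is a control path of $e$. Since $z\prec d\prec e$, the path $p$ has a last node $w$ in $A(e)$. As the procedure has stopped, $w\to e$ is in $H$.

Let $v'$ be the end of the witness of $c\to e$. Form $q'$ by following $q$ to $c$ and then that witness. Form $p'$ by following $p$ to $w$, then $w\to e$, and then a control path of $e$ to $v'$. The second node of $p'$ is $y$ or $e$, and neither is in $A(d)$. Since $q'$ is lighter than $q$, the induction hypothesis applies. □

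We say that $d$ *needs* $z$ if $z\to d$ is in $H$. We say that $d$ *can deduce* $z$ if $z$ is a parent of $d$ in $G$, or if $z$ is a decision and $d$ can deduce everything that $z$ needs. The skeleton $G$ is *weakly smooth* if every decision can deduce everything it needs. This can be tested in polynomial time.

In the last example of section 2, the arc $z\to v'$ makes $e$ need $z$. The path $z\to e\to v$ then makes $d$ need $z$, which $d$ cannot deduce.

**Theorem 4** *Every weakly smooth skeleton is transparent.*

**Proof:** For $\mathcal N$ over $G$, let $\mathcal N_H$ be the network over $H$ with the same probabilities and utilities. Any policy of $\mathcal N_H$ can be carried out in $\mathcal N$: each decision recomputes from that policy the unobserved decisions it can deduce. By Lemma 3 and Proposition 1,

$$E[\mathcal N_H]\le E[\mathcal N]\le E[\mathcal N^c]\le E[\mathcal N_H^\prec]=E[\mathcal N_H].\tag{5}$$

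So all these values are equal. □

## 9 Stepwise-decomposable skeletons

We now relate weak smoothness to the notions of Zhang *et al.* The *moral graph* of $G$ joins two nodes if they are adjacent or have a common child. Let $X(d)$ be the component of $d$ in the moral graph with $\pi(d)$ removed.

A decision $d$ is a *candidate* if $X(d)$ contains no other decision and no parent of another decision. Its *body* is obtained by deleting $X(d)$ and adding a value node with parent set $\pi(d)$. A skeleton is *stepwise-decomposable* if its decisions can all be removed by repeatedly passing to the body of a candidate. It is *smooth* if this can be done so that at no step is there an arc from $X(d)$ to $\pi(d)$.

Following their terminology, we call the nodes of $A(d)\cap X(d)$ *disturbing* for $d$.

**Lemma 4** *Let $G$ be stepwise-decomposable and let $d$ be a decision.*

1. *If $e\in X(d)$ is a decision, then $X(e)\subseteq X(d)$.*
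2. *Every node disturbing for $d$ is random and is a parent of $d$ in $G^c$.*
3. *Every node needed by $d$ is in $\pi(d)$ or is disturbing for $d$. Apart from its first node, the witness lies in $X(d)$.*
4. *If $G$ is smooth, there are no disturbing nodes.*

**Proof:** Let $d^*$ be a candidate. The moral graphs of $G$ and of the body agree on their common nodes. In each of them, the remaining nodes are attached to the common ones only through the clique $\pi(d^*)$. So separation among the common nodes is the same in both. By induction, the decisions can be listed so that each $X(d)$, computed in $G$, contains no earlier decision and no parent of an earlier decision.

For statement 1, a decision $e\ne d$ in $X(d)$ is later than $d$. So the connected set $X(e)$ avoids $\pi(d)$ and lies in $X(d)$.

For statement 2, a decision $e\in A(d)$ has $d\in X(e)$, so it is earlier than $d$. Thus neither $e$ nor a parent of $e$ is in $X(d)$. Follow a directed path from a disturbing node towards $d$, up to its first node in $\pi(d)$. Each node on this path is in $A(d)$, and it either lies in $X(d)$ or has a parent there. So all of them are random, and the statement follows.

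For statement 3, use induction on the order in which NEEDS adds arcs. When an arc into $d$ is about to be added, the induction hypothesis and statement 1 show that every $H$-parent of a node of $X(d)$ lies in $X(d)\cup\pi(d)$. The witness ends in $X(d)$, because control paths of $d$ lie there. After its first node it avoids $\pi(d)$. Reading it backwards gives the statement.

For statement 4, let $d^*$ be the first candidate in a smooth removal. No arc leaves $X(d^*)$, so nothing is disturbing for $d^*$. Every other decision has the same ancestors, and hence the same disturbing nodes, in $G$ as in the body. Induction completes the proof. □

**Corollary 1** *A stepwise-decomposable skeleton is weakly smooth if and only if no decision needs a node that is disturbing for it. In particular, smooth stepwise-decomposable skeletons are weakly smooth.* □

## 10 Necessity of weak smoothness

**Theorem 5** *Suppose $G$ has no relays or is stepwise-decomposable. If $G$ is transparent, then it is weakly smooth.*

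**Proof:** Suppose a decision $d$ cannot deduce something it needs. Unwinding the definition gives a path

$$z\to e_1\to\cdots\to e_j\to d\qquad(j\ge0)\tag{6}$$

in $H$, where $z$ is random, the $e_i$ are decisions, and none of $z,e_1,\dots,e_j$ is in $\pi(d)$. We build a network in which full utility forces $d$ to reproduce $z$.

*The cells.* We grow a rooted tree of *cells*, each located at a random or decision node. The root is located at $z$. Let $t$ be a cell located at the first node of a path. To *lay* the path from $t$ is to hang a chain of new cells below $t$, one at each later node of the path that is not a value node.

First lay (6) from the root. Whenever a cell $s$ is created at a decision $e$, let $t$ be its parent in the tree and let $w$ be the location of $t$. The arc $w\to e$ was added by NEEDS. Do the following:

- lay the witness of $w\to e$ from $t$;
- lay from $s$ a control path of $e$ that ends at the same value node $v$;
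- give $v$ a *test* that compares the last cells of these two chains, using $t$ or $s$ if the respective chain is empty.

A witness contains only arcs that were present earlier, and a control path contains no added arcs. So the tree is finite.

*The network.* Call a cell *noisy* if it is located at a random node and is not the root. A cell may hold $0$, $1$, or a symbol $*_r$, where $r$ is a noisy cell equal to it or above it in the tree. The value of a node is the tuple of its cells. A node without cells has a single value.

The root is a fair bit. Each noisy cell $r$ tosses its own fair coin, and either copies its parent or *erases* it by taking the value $*_r$. A test is passed if the compared cells agree, or if one of them holds $*_r$ for a cell $r$ on the test's two chains. A value node pays $1$ if all its tests are passed, and $0$ otherwise.

If every cell at a decision copies its parent, all tests are passed. This *copying policy* uses only arcs of $H$ and earns $|U|$.

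*Copying is forced.* Consider a policy over $G$ that earns $|U|$. We claim that each cell $s$ at a decision $e$ equals its parent $t$ almost surely. We use induction on the time at which the corresponding arc $w\to e$ was added. By the induction hypothesis, the decision cells on the witness chain of the test for $s$ copy almost surely.

Let $F$ be the event that no cell on the two chains of this test erases. Those cells are located outside $A(e)$, whereas $t$ and $s$ are determined by the randomness located in $A(e)$. So $F$ is independent of $(t,s)$, and it has positive probability. On $F$ the test almost surely compares the values of $t$ and $s$. Neither can hold an erasure symbol of the two chains. Hence $s=t$ almost surely, as claimed.

It follows that the last cell on (6) equals the root almost surely. Now consider the event that all noisy cells erase. On this event the random nodes other than $z$ are constant, while the root takes both values with positive probability. We conclude:

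> (∗) Under a policy that earns $|U|$, the decision $d$ is not a function of the random nodes other than $z$.

*Skeletons without relays.* Enlarge each decision's frame by a *message* that can hold the contents of all cells. Random and value nodes ignore the messages, and the proof of (∗) is unchanged.

Since there are no relays, induction in topological order shows that under any policy each decision is a function of its random parents. As $z\notin\pi(d)$ and there are finitely many policies, (∗) gives $E[\mathcal N]<|U|$.

In $\mathcal N^c$, let each decision put into its message the cells at all its ancestors. It can do so by induction, because each of its ancestors is either its parent in $G^c$ or an ancestor of a decision that is its parent in $G^c$. So the copying policy can be carried out, and $E[\mathcal N^c]=|U|$.

*Stepwise-decomposable skeletons.* Here we add no messages. By Lemma 4, $H$ is contained in $G^c$, so $E[\mathcal N^c]=|U|$. The node before $d$ in (6) is disturbing and hence random, so $j=0$ and $z\in X(d)$. Statements 1 and 3 of Lemma 4 then show that all cells are located in $X(d)$. The parents of $d$ have no cells, so $d$ is constant under every policy. By (∗), $E[\mathcal N]<|U|$.

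In both cases $G$ is not transparent. □

The hypothesis cannot simply be dropped. Take the arcs $z\to e\to d\to v$ and $z\to v$, with $z$ random and $e,d$ decisions. This skeleton is closed and hence transparent. But $d$ needs $z$ and cannot deduce it.

## 11 Computing policies

A decision table over a huge frame cannot be written down, so we compute its entries on demand. A *sampling policy* of cost $q$ is a randomized procedure that, given a decision and the values of its parents, makes at most $q$ calls and returns an alternative.

All uses of the procedure share their randomness, including that of the simulator. That is, calls carry labels, and a call repeated with the same label and arguments gets the same answer. This randomness is independent of the run in which the decisions are taken. Once it is fixed, the procedure is an ordinary policy. The *loss* of a sampling policy is $E[\mathcal N]$ minus the average expected value of these policies.

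**Theorem 6** *Let $G$ be weakly smooth. For all $m$ and $\varepsilon>0$, there is a sampling policy with loss at most $\varepsilon$ on every network over $G$ with decision frames of size at most $m$. Its cost depends only on $G$, $m$ and $\varepsilon$.*

**Proof:** By the proof of Theorem 4, it suffices to treat networks $\mathcal N$ over screened ordered skeletons. We use induction on $|C|+2|D|$, for all $m$ and $\varepsilon$ at once. There is nothing to do if $D$ is empty.

It is enough to find procedures of bounded cost for some nonempty set of decisions, such that committing to them lowers the optimal expected value by at most $\varepsilon/2$ on average. Given their randomness, these decisions become deterministic random nodes that can be simulated at bounded cost. The induction hypothesis, with fresh randomness, then supplies the other decisions.

Let $z$ be a $\prec$-minimal node of $C\cup D$. There are three cases.

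*Case 1: $z$ is a decision.* It has no parents. For each alternative, estimate the optimal expected value with $z$ fixed at that alternative, and choose the best estimate. Theorem 2 and Proposition 1 make the expected errors as small as desired at bounded cost.

*Case 2: $z$ is random and $z\prec d$ for every decision $d$.* Apply Lemma 2 with $B_0=D$. Let $S$ be the set of nodes of $K$ with a child in $T$. All decisions in $T$ belong to $B$, and they all observe $S$.

Each value $\beta$ of $S$ defines a network on $T$. Its skeleton is screened and omits $z$, so by induction it has a sampling policy with loss at most $\varepsilon/2$. Let $B$ use that policy on observing $\beta$. A member of $B$ outside $T$ reaches no value node and may act arbitrarily.

Substitute these procedures into an optimal policy of $\mathcal N$. This changes neither the distribution of $S$ nor the utilities outside $T$. The average decrease is therefore at most $\varepsilon/2$.

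*Case 3: $z$ is random and $D'=\{d\in D: z\not\prec d\}$ is nonempty.* For decision functions $g$ of $D'$, let $\Psi(g,\zeta)$ be the optimal expected value when $D'$ follows $g$ and $z$ is fixed at $\zeta$. By Proposition 1, the other decisions gain nothing from observing all their $\prec$-predecessors, including $z$. So the best value available after committing to $g$ is $\mathbb E\,\Psi(g,z)$.

In the team of $\mathcal N^\prec$, the players who do not see the source $z$ are exactly $D'$. By Lemma 1 and Proposition 1, $\Psi(g,\zeta)=|U|\,\Phi(g,\zeta)$. By statement 1 of Theorem 1, a bounded number $n$ of draws $z^1,\dots,z^n$ satisfies

$$\mathbb E\max_g\Big|\frac1n\sum_i\Psi(g,z^i)-\mathbb E\,\Psi(g,z)\Big|\le\varepsilon/6.\tag{7}$$

Form a network $\mathcal N'$ on the skeleton with $z$ deleted. Each random or decision node $x\succ z$ now has $n$ coordinates. Coordinate $i$ of a random node is generated with its own seed, using $z=z^i$ and coordinate $i$ of its replicated parents. Each value node $v\succ z$ averages its $n$ utilities. A call for $\mathcal N'$ costs at most $n$ calls for $\mathcal N$, and the decision frames have size at most $m^n$.

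We claim that the best value in $\mathcal N'$ after committing to $g$ is $\frac1n\sum_i\Psi(g,z^i)$. This value is attained by playing optimally in each coordinate. For the upper bound, fix $i$ and fix the seeds of all other coordinates. The other coordinates of the nodes in $A(d)$ are then functions of the $i$-th coordinates and the unreplicated values in $A(d)$. So in coordinate $i$ each decision $d$ is a function of $A(d)$. By Proposition 1, that coordinate earns at most $\Psi(g,z^i)$, which proves the claim.

By induction, $\mathcal N'$ has a sampling policy with loss at most $\varepsilon/6$. Its part $g$ on $D'$ reads only unreplicated nodes, so it can be used in $\mathcal N$. By the claim and (7), committing to $g$ costs at most $\varepsilon/6+2\varepsilon/6=\varepsilon/2$ on average. □

**Corollary 2** *If $G$ has no relays or is stepwise-decomposable, the following are equivalent.*

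1. *$G$ is weakly smooth.*
2. *For all $m$ and $\varepsilon>0$, networks over $G$ have a sampling policy with loss at most $\varepsilon$ and cost depending only on $G$, $m$ and $\varepsilon$.*
3. *$G$ is sample-solvable.*
4. *$G$ is sample-solvable with $(m/\varepsilon)^{O(1)}$ calls.*

**Proof:** Theorem 6 shows that 1 implies 2. Averaging the utility of a sampling policy over simulated runs shows that 2 implies 3. Statements 3 and 4 are both equivalent to transparency by Theorem 3, and transparency implies 1 by Theorem 5. □

# Part III: Related work and summary

## 12 Related work

Tails, smoothness and disturbing nodes are due to Zhang, Qi and Poole (1993). Lauritzen and Nilsson (2001) developed the related theory of soluble limited memory influence diagrams. Both assume tables. Theorem 3 shows that smoothing by arc reversal has no counterpart of bounded cost for simulators, since such a counterpart would make the wildcatter skeleton of section 2 sample-solvable.

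The closest positive result is the sparse sampling theorem of Kearns, Mansour and Ng (2002), which concerns one decision maker who sees the state. Theorem 2 allows any closed information structure and Theorem 6 any weakly smooth one. Both include structures that cannot be solved one decision at a time.

Other sampling methods make different assumptions. Charnes and Shenoy (2004) sample influence diagrams stage by stage, for each configuration of the relevant observations. Ng and Jordan (2000) fix the random numbers of a simulator, as we do, but restrict the complexity of the policy class. Lim, Tomlin and Sunberg (2020) handle large observation spaces by using observation densities, which a simulator does not supply. Our seeds are the response functions of Balke and Pearl (1994).

Theorem 1 belongs to the line of subsampling theorems for dense optimization problems (Alon *et al.* 2003). When the players see disjoint sources, it is the subsampling theorem for free games of Aaronson, Impagliazzo and Moshkovitz (2014). In that case a much better dependence on $k$ is known (Bernasconi *et al.* 2026).

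For overlapping sources, the closest work is by Karpinski and Markó (2015a, 2015b). They prove that ground state energies of hypergraphs are testable, first by ultralimits and then with bounds of tower type. The qualitative content of statement 2 of Theorem 1 is essentially theirs. We know of no earlier polynomial bound for arbitrary overlaps.

The lower bounds in Theorem 3 rest on Sahai and Vadhan (2003) and on the birthday argument familiar from distribution testing (Batu *et al.* 2000). What is added here is the reduction of these problems to every skeleton that is not transparent.

The networks $\mathcal N^\prec$ are partially nested in the sense of Ho and Chu (1972). Optimizing a group of decisions for each value of their common information is the method of Nayyar, Mahajan and Teneketzis (2013). Mahajan and Tatikonda (2015) use such groups to remove irrelevant observations. Milch and Koller (2008) compute relevant information in games by adding arcs until a fixed point is reached.

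The tree of cells in Theorem 5 follows the idea of van Merwijk, Carey and Everitt (2022), who force later decisions to pass information on in soluble diagrams. Carey, Lee and Evans (2024) study whether a single arc has value in an insoluble diagram. We compare a skeleton with its whole closure, and we do not settle their question.

## 13 Summary

We have asked when a decision network with a fixed skeleton, bounded utilities and a bounded number of alternatives can be evaluated at a cost independent of the frames of its random variables.

For the optimal expected value, there is a dichotomy that covers all skeletons. Transparent skeletons need only polynomially many calls in $m$ and $1/\varepsilon$. All others need exponentially many calls in the bit length of the variables, and are SZK-hard when given by circuits.

Weak smoothness is a polynomial-time test that guarantees transparency and also yields near-optimal sampling policies. The test is exact for all stepwise-decomposable skeletons and for all skeletons without relays.

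Some questions remain. We have no graphical characterization of transparency for skeletons that have relays and are not stepwise-decomposable. The exponent in Theorem 1 grows factorially with the number of sources, the search in SAMPLE-EVALUATE is exponential in the sample size, and we have not shown the cost in Theorem 6 to be polynomial.
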